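# A short proof of the Bernstein–von Mises theorem in semiparametric competing risks models

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Hjort (2009) proved a Bernstein–von Mises theorem for right-censored competing risks data on a finite time window. In their model the cumulative overall hazard has a beta process prior, and the failure type follows a multinomial logistic regression on time. We give a short, self-contained proof under the same assumptions. Up to a remainder with an explicit first-moment bound, the centered and rescaled posterior of the cumulative hazard is a Brownian motion observed at successive drawdown times. Its convergence thus reduces to a law of large numbers for those times. For the finite-dimensional parameter, one convexity inequality gives the existence and consistency of the maximum likelihood estimator and controls the posterior in total variation. Neither posterior limit requires a central limit theorem or a tightness argument.

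*MSC:* 62F15; 62G20

*Keywords:* Bernstein–von Mises theorem; Beta process; Competing risks; Convexity; Skorokhod embedding

## 1. Introduction

A Bernstein–von Mises (BvM) theorem says that, in large samples, the posterior fluctuates around an estimator as the estimator fluctuates around the truth. For right-censored lifetimes, Lo (1993) obtained such a result for beta-neutral priors through the Bayesian bootstrap. Kim and Lee (2004) treated a broad class of neutral to the right priors, and Bladt and González Cázares (2025) allowed random hyperparameters. De Blasi and Hjort (2009), DBH from now on, proved a BvM theorem for a competing risks model whose parameters are a cumulative hazard $A$ and a vector $\theta$.

The proof in DBH has two parts. For $A$, it quotes the theorem of Kim and Lee. These authors separate the fixed jumps of the posterior from the rest, verify Lyapunov's condition, prove uniform convergence of the posterior variances, and apply a functional limit theorem for processes with independent increments. For $\theta$, DBH first establish the existence and asymptotic normality of the maximum likelihood estimator (MLE), by an overlap criterion and a martingale central limit theorem. They then bound four integrals with the help of a third-order expansion. Shorter arguments are known for concave log-likelihoods: see Hjort and Pollard (1994, Section 4B), Miller (2021, Theorem 5) and, for log-concave priors, Brunel (2026).

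In this paper we prove both parts directly. The main simplification concerns $A$. We keep the decomposition used by Kim and Lee, but we construct the posterior from the limiting Brownian motion itself. Each fixed jump has a beta$(1,b)$ distribution and is therefore almost exponential. Brownian motion, stopped when it first falls a given distance below its running maximum, is exactly a centered exponential. Repeated stopping therefore reproduces the whole posterior path, up to an error that is bounded using posterior means alone. Higher posterior moments, finite-dimensional limits and the functional limit theorem all drop out.

The ingredients are classical. The drawdown law goes back to Taylor (1975), and its proof by lack of memory is well known; see Lehoczky (1977) and Mayerhofer (2019) for extensions. The stopping rule is the exponential case of the embedding of Azéma and Yor (1979). Proving invariance principles by embedding is the method of Skorokhod (1965). Lo (1987) and Ray and van der Vaart (2021) coupled the Dirichlet posterior for uncensored data with Gaussian processes, by means of strong approximation theorems. We know of no earlier use of drawdown times for the beta process posterior. For $\theta$ we follow the convexity approach of Hjort and Pollard and of Miller, condensed into one inequality that is used twice.

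## 2. The competing risks model

Individuals fail independently from one of $k\ge2$ causes. The cumulative hazard of cause $j$ is

$$A_j(t)=\int_0^t p_j(s,\theta)\,\mathrm dA(s),\qquad p_j(s,\theta)=\frac{\exp(\theta_{j1}+\theta_{j2}s)}{\sum_{h\le k}\exp(\theta_{h1}+\theta_{h2}s)}, \tag{1}$$

where $\theta_{k1}=\theta_{k2}=0$. Thus $\theta\in\mathbb R^d$ with $d=2k-2$. We observe $n$ individuals on a finite window $[0,\tau]$, subject to independent right-censoring. The true parameters are $\theta_{\rm tr}$ and $A_{\rm tr}$, and $A_{\rm tr}$ has a density $\alpha_{\rm tr}$. We suppose $A_{\rm tr}(\tau)>0$, since otherwise no failure is observed and the information matrix vanishes.

Sections 3 and 4 describe the likelihood and the posterior. Section 5 states the BvM theorem, and Section 6 contains the proofs. Section 7 deals with other choices of $p_j$. Theorems 1 and 2 carry the same numbers as in DBH.

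## 3. Likelihood estimation

Let $N_j(t)$ count the observed failures of type $j$ up to time $t$, let $N=\sum_jN_j$, and let $Y(t)$ be the number at risk at time $t$. The failure times are almost surely distinct. As in DBH, the sampling model is that

$$M_j(t)=N_j(t)-\int_0^tY(s)p_j(s,\theta_{\rm tr})\,\mathrm dA_{\rm tr}(s),\qquad j=1,\dots,k, \tag{2}$$

are orthogonal square-integrable martingales, with predictable variation $\langle M_j\rangle$ equal to the integral in (2). Write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. The conditions of DBH are as follows.

(A) $\|Y/n-y\|\to_{\rm p}0$ for some positive function $y$.

(B) $\int_0^\tau(t^2+1)^3\alpha_{\rm tr}(t)\,\mathrm dt<\infty$.

(C) At least two of the functions $p_j(\cdot,\theta_{\rm tr})$ are positive on $[0,\tau]$.

Since $Y$ is nonincreasing, so is $y$, and hence $0<y(\tau)\le y\le1$. Condition (B) says only that $A_{\rm tr}(\tau)<\infty$. This already follows from (A), because otherwise nobody would survive until $\tau$. Condition (C) is automatic in model (1).

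We estimate $A$ by the Nelson–Aalen estimator $\widehat A_n(t)=\int_0^tY^{-1}\,\mathrm dN$, and $\theta$ by the maximizer $\widehat\theta_n$ of

$$\ell_n(\theta)=\sum_{j\le k}\int_0^\tau\log p_j(t,\theta)\,\mathrm dN_j(t).$$

Section 6.3 shows that a unique maximizer exists with probability tending to one. On the remaining event, $\widehat\theta_n$ may be defined arbitrarily.

For $j<k$, let $z_j(t)\in\mathbb R^d$ have $(1,t)^{\rm t}$ in block $j$ and zeros elsewhere, and let $z_k=0$. Put

$$u_j(t,\theta)=z_j(t)-\sum_{h\le k}p_h(t,\theta)z_h(t),\qquad V(t,\theta)=\sum_{j\le k}p_j(t,\theta)\,u_j(t,\theta)u_j(t,\theta)^{\rm t}.$$

Direct calculation gives

$$\nabla\log p_j=u_j,\qquad-\nabla^2\log p_j=V,\qquad\sum_{j\le k}p_ju_j=0. \tag{3}$$

In particular $\ell_n$ is concave. The limiting distributions involve a standard Brownian motion $\mathrm W$ and the quantities

$$\sigma^2(t)=\int_0^t\frac{\mathrm dA_{\rm tr}(s)}{y(s)},\qquad\Sigma=\int_0^\tau V(t,\theta_{\rm tr})y(t)\,\mathrm dA_{\rm tr}(t).$$

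The matrix $\Sigma$ is positive definite. Indeed, $x^{\rm t}V(t,\theta_{\rm tr})x$ is the variance of $x^{\rm t}z_j(t)$ under the positive weights $p_j$. Since $z_k=0$, it vanishes only if $x_{j1}+x_{j2}t=0$ for all $j<k$. For $x\ne0$ this happens for at most one $t$, and the measure $y\,\mathrm dA_{\rm tr}$ is nonzero and has no atoms.

**Theorem 1.** *In model* (1), *under* (A)–(C),

$$\sqrt n(\widehat A_n-A_{\rm tr})\to_{\rm d}\mathrm W(\sigma^2)\ \text{ on }D_{[0,\tau]},\qquad\sqrt n(\widehat\theta_n-\theta_{\rm tr})\to_{\rm d}\mathrm N(0,\Sigma^{-1}),$$

*jointly and with independent limits.*

This identifies the sampling distribution that the posterior should match. We include its standard proof for completeness, but it is not used in proving the posterior limits.

## 4. The posterior distribution

A priori, $A$ is a beta process with concentration function $c$ and continuous mean $A_0$. That is, $A$ is an increasing pure-jump process with independent increments and Lévy measure $c(t)x^{-1}(1-x)^{c(t)-1}\,\mathrm dx\,\mathrm dA_0(t)$, $0<x<1$. Independently, $\theta$ has a probability density $\pi$.

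The likelihood is the product of $\exp\ell_n(\theta)$ and the usual likelihood of $A$ for right-censored lifetimes. Hence $A$ and $\theta$ remain independent given the data, and the posterior density of $\theta$ is proportional to $\pi(\theta)\exp\ell_n(\theta)$.

By the conjugacy formula of Hjort (1990, Section 4), the posterior of $A$ is a beta process with concentration $c+Y$ and mean $\int(c\,\mathrm dA_0+\mathrm dN)/(c+Y)$. We use this in the following explicit form. Let $t_1<\dots<t_m$ be the observed failure times in $[0,\tau]$, and write $Y_i=Y(t_i)$ and $c_i=c(t_i)$. Given the data,

$$A(t)=A_{\rm c}(t)+\sum_{t_i\le t}B_i,\qquad B_i\sim\text{beta}(1,c_i+Y_i-1), \tag{4}$$

where $A_{\rm c},B_1,\dots,B_m$ are independent. The process $A_{\rm c}$ is nondecreasing, starts at zero, and has mean

$$\mathrm E\{A_{\rm c}(t)\mid\text{data}\}=\int_0^t\frac{c\,\mathrm dA_0}{c+Y}. \tag{5}$$

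## 5. BvM theorem

For random elements $Z_n$ and $Z$ of $D_{[0,\tau]}$, we write $Z_n\mid\text{data}\to_{\rm d}Z$ in probability if

$$\sup_F\big|\mathrm E\{F(Z_n)\mid\text{data}\}-\mathrm EF(Z)\big|\to_{\rm p}0.$$

Here $F$ ranges over the functionals that are measurable for the coordinate $\sigma$-field and satisfy $|F|\le1$ and $|F(f)-F(g)|\le\|f-g\|$. This is weak convergence for the uniform norm, and it implies weak convergence for the Skorokhod topology.

**Theorem 2.** *Consider model* (1) *under* (A)–(C), *with the independent priors of Section* 4. *Suppose that $A_0$ has a bounded positive density on $(0,\tau)$, that $c$ is bounded away from zero and infinity on $[0,\tau]$, and that $\pi$ is continuous and positive at $\theta_{\rm tr}$. Then*

$$\sqrt n(A-\widehat A_n)\mid\text{data}\to_{\rm d}\mathrm W(\sigma^2)\quad\text{on }D_{[0,\tau]}\text{ in probability}, \tag{6}$$

*and, with the supremum taken over Borel sets $G\subset\mathbb R^d$,*

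$$\sup_G\big|\Pr\{\sqrt n(\theta-\widehat\theta_n)\in G\mid\text{data}\}-\mathrm N(0,\Sigma^{-1})(G)\big|\to_{\rm p}0. \tag{7}$$

Since the posterior is a product measure, the two limits hold jointly and agree with those of Theorem 1. DBH pass from these theorems to cause-specific hazards and cumulative incidence functions by the functional delta method, and that step is unchanged.

We deduce (6) from a finite-sample representation.

**Proposition 1.** *Let $c$ and $A_0$ be as in Theorem* 2, *and fix data with distinct failure times and $Y(\tau)\ge2$. From a standard Brownian motion $\mathrm W$ and an independent copy of $A_{\rm c}$, one can construct a draw $A$ from the posterior such that, for $0\le t\le\tau$,*

$$\sqrt n\{A(t)-\widehat A_n(t)\}=\mathrm W(\kappa_n(t))+R_n(t),\qquad\kappa_n(t)=\sum_{t_i\le t}\frac n{Y_i^2}\,\zeta_i. \tag{8}$$

*The $\zeta_i$ are i.i.d., with a fixed law of mean one and finite variance, and*

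$$\mathrm E\|R_n\|\le\sqrt n\ \frac{\|c\|A_0(\tau)+\|c\|+2}{Y(\tau)-1}. \tag{9}$$

## 6. Proofs of results in Sections 3 and 5

### 6.1. A law of large numbers

If $f$ is deterministic and $\int_0^\tau f^2\,\mathrm dA_{\rm tr}<\infty$, then

$$\frac1n\int_0^\tau f\,\mathrm dN_j\to_{\rm p}\int_0^\tau f(t)p_j(t,\theta_{\rm tr})y(t)\,\mathrm dA_{\rm tr}(t). \tag{10}$$

Indeed, by (2) the difference between the two sides is $n^{-1}\int f\,\mathrm dM_j$ plus a term bounded by $\|Y/n-y\|\int|f|\,\mathrm dA_{\rm tr}$. The first has second moment at most $n^{-1}\int f^2\,\mathrm dA_{\rm tr}$, and the second tends to zero in probability by (A).

### 6.2. Proof of Proposition 1 and of (6) in Theorem 2

We use Brownian scaling, the strong Markov property and Wald's identities. The latter state that $\mathrm E\,\mathrm W(\zeta)=0$ and $\mathrm E\,\mathrm W(\zeta)^2=\mathrm E\zeta$ for every stopping time $\zeta$ of finite mean (Mörters and Peres, 2010, Section 2.4).

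**Lemma 1.** *Let $\zeta$ be the first time at which the drawdown $\max_{r\le s}\mathrm W(r)-\mathrm W(s)$ equals one. Then $\xi=\mathrm W(\zeta)+1$ is standard exponential, $\mathrm E\zeta=1$ and $\operatorname{var}\zeta<\infty$.*

**Proof.** If $\mathrm W(l)-\mathrm W(l-1)\le-1$ for an integer $l\ge1$, then $\zeta\le l$. So $\Pr\{\zeta>l\}\le\Pr\{\mathrm W(1)>-1\}^l$, and all moments of $\zeta$ are finite.

Since $\xi=\max_{s\le\zeta}\mathrm W(s)$, we have $\xi\ge x$ exactly when $\mathrm W$ reaches $x\ge0$ before time $\zeta$. On first reaching $x$, the process is at its running maximum, so the drawdown starts afresh. The strong Markov property gives

$$\Pr\{\xi\ge x+x'\}=\Pr\{\xi\ge x\}\Pr\{\xi\ge x'\},\qquad x,x'\ge0.$$

Wald's first identity gives $\mathrm E\xi=1$, so $\xi$ is standard exponential. The second gives $\mathrm E\zeta=\operatorname{var}\xi=1$. □

**Proof of Proposition 1.** Put $a_i=\sqrt n/Y_i$ and $\rho_0=0$. For $i=1,\dots,m$, define

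$$\rho_i=\inf\Big\{s\ge\rho_{i-1}:\ \max_{\rho_{i-1}\le r\le s}\mathrm W(r)-\mathrm W(s)=a_i\Big\}.$$

By the strong Markov property and scaling,

$$\rho_i-\rho_{i-1}=a_i^2\zeta_i,\qquad\mathrm W(\rho_i)-\mathrm W(\rho_{i-1})=a_i(\xi_i-1),$$

where the $(\zeta_i,\xi_i)$ are independent copies of the pair in Lemma 1. Summing over $t_i\le t$ gives

$$\mathrm W(\kappa_n(t))=\sqrt n\Big\{\sum_{t_i\le t}\frac{\xi_i}{Y_i}-\widehat A_n(t)\Big\}. \tag{11}$$

Set $B_i=1-\exp\{-\xi_i/(c_i+Y_i-1)\}$. These variables are independent and $\Pr\{B_i>x\}=(1-x)^{c_i+Y_i-1}$, so (4) defines a draw from the posterior. By (11), equation (8) holds with

$$\|R_n\|\le\sqrt n\Big\{A_{\rm c}(\tau)+\sum_{i\le m}\Big|B_i-\frac{\xi_i}{Y_i}\Big|\Big\}.$$

Both $B_i$ and $\xi_i/Y_i$ are at most $\xi_i/(Y_i-1)$, and $\mathrm EB_i=1/(Y_i+c_i)$. Therefore

$$\mathrm E\Big|B_i-\frac{\xi_i}{Y_i}\Big|\le\Big(\frac1{Y_i-1}-\frac1{Y_i+c_i}\Big)+\Big(\frac1{Y_i-1}-\frac1{Y_i}\Big)\le\frac{\|c\|+2}{Y_i(Y_i-1)}.$$

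The $Y_i$ are distinct integers not smaller than $Y(\tau)$, so these bounds sum to at most $(\|c\|+2)/(Y(\tau)-1)$. By (5), $\mathrm EA_{\rm c}(\tau)\le\|c\|A_0(\tau)/Y(\tau)$. This proves (9). □

**Proof of (6).** Take $\mathrm W$ independent of the data. Apply Proposition 1 on the event $\{Y(\tau)\ge2\}$, whose probability tends to one, and take any posterior draw otherwise. Since $Y(\tau)/n\to_{\rm p}y(\tau)>0$, bound (9) and Markov's inequality give $\|R_n\|\to_{\rm p}0$.

Fix $t$. Condition (A) gives $\|(n/Y)^2-y^{-2}\|\to_{\rm p}0$. Using $N(\tau)\le n$, and then (10) summed over $j$, we obtain

$$\mathrm E\{\kappa_n(t)\mid\text{data}\}=\frac1n\int_0^t\Big(\frac nY\Big)^2\mathrm dN=\frac1n\int_0^t\frac{\mathrm dN}{y^2}+\mathrm o_{\rm p}(1)\to_{\rm p}\sigma^2(t).$$

Moreover,

$$\operatorname{var}\{\kappa_n(t)\mid\text{data}\}\le\frac{n^3\operatorname{var}\zeta}{Y(\tau)^4}\to_{\rm p}0.$$

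Chebyshev's inequality yields $\kappa_n(t)\to_{\rm p}\sigma^2(t)$.

Both $\kappa_n$ and $\sigma^2$ are nondecreasing. Hence $\|\kappa_n-\sigma^2\|$ is at most the largest error on a finite grid containing $0$ and $\tau$, plus the largest increment of $\sigma^2$ between adjacent grid points. As $\sigma^2$ is continuous, $\|\kappa_n-\sigma^2\|\to_{\rm p}0$.

The paths of $\mathrm W$ are uniformly continuous on $[0,\sigma^2(\tau)+1]$, so (8) gives

$$\Delta_n:=\|\sqrt n(A-\widehat A_n)-\mathrm W(\sigma^2)\|\to_{\rm p}0.$$

Because $\mathrm W$ is independent of the data, the supremum over $F$ that defines (6) is at most $\mathrm E\{\min(2,\Delta_n)\mid\text{data}\}$. The expectation of this bound tends to zero. □

### 6.3. Proof of (7) in Theorem 2

The next lemma is deterministic. Its statement is close to the convex case of Miller (2021, Theorem 5). For matrices, $|\cdot|$ denotes the operator norm and inequalities refer to quadratic forms.

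**Lemma 2.** *Let $\ell_n$ be concave and twice continuously differentiable on $\mathbb R^d$, and put $\Sigma_n=-n^{-1}\nabla^2\ell_n$. Let $\pi$ be a probability density that is continuous and positive at $\theta_{\rm tr}$. Suppose that, along a sequence $n\to\infty$,*

(i) *$n^{-1}\nabla\ell_n(\theta_{\rm tr})\to0$ and $\Sigma_n(\theta_{\rm tr})\to\Sigma$, with $\Sigma$ positive definite;*

(ii) *$|\Sigma_n(\theta)-\Sigma_n(\theta_{\rm tr})|\le K|\theta-\theta_{\rm tr}|$ on a fixed ball around $\theta_{\rm tr}$, for a constant $K$.*

*Then $\ell_n$ eventually has a unique maximizer $\widehat\theta_n$, and $\widehat\theta_n\to\theta_{\rm tr}$. If $\theta$ has density proportional to $\pi\exp\ell_n$, the law of $\sqrt n(\theta-\widehat\theta_n)$ converges to $\mathrm N(0,\Sigma^{-1})$ in total variation.*

**Proof.** Choose $\lambda,\delta>0$ such that, for all large $n$, we have $\Sigma_n(\theta)\ge2\lambda I$ and $\pi(\theta)\le2\pi(\theta_{\rm tr})$ whenever $|\theta-\theta_{\rm tr}|\le2\delta$. For $|v-\theta_{\rm tr}|\le\delta$ and every $h\neq0$, Taylor's formula gives

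$$\ell_n(v+h)-\ell_n(v)-h^{\rm t}\nabla\ell_n(v)=-n\int_0^1(1-s)\,h^{\rm t}\Sigma_n(v+sh)h\,\mathrm ds\le-n\lambda|h|\min(|h|,\delta). \tag{12}$$

For the inequality, the integrand is nonnegative by concavity. We keep only the range $s\le r=\min(1,\delta/|h|)$ and use $\int_0^r(1-s)\,\mathrm ds\ge r/2$.

First take $v=\theta_{\rm tr}$, and let $\varepsilon_n=|\nabla\ell_n(\theta_{\rm tr})|/(n\lambda)\to0$. Once $\varepsilon_n<\delta$, inequality (12) shows that $\ell_n(\theta_{\rm tr}+h)<\ell_n(\theta_{\rm tr})$ for all $|h|>\varepsilon_n$. So $\ell_n$ has a global maximizer $\widehat\theta_n$ within distance $\varepsilon_n$ of $\theta_{\rm tr}$.

Now take $v=\widehat\theta_n$, where the gradient vanishes. Then (12) shows that the maximizer is unique. The density of $\sqrt n(\theta-\widehat\theta_n)$ is proportional to

$$g_n(x)=\pi(\widehat\theta_n+x/\sqrt n)\exp\{\ell_n(\widehat\theta_n+x/\sqrt n)-\ell_n(\widehat\theta_n)\}.$$

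By (i), (ii) and the equality in (12), $g_n(x)\to g(x)=\pi(\theta_{\rm tr})\exp(-x^{\rm t}\Sigma x/2)$ for each $x$. By the inequality in (12) and $\int\pi=1$,

$$g_n(x)\le2\pi(\theta_{\rm tr})\mathrm e^{-\lambda|x|^2}\quad\text{for }|x|\le\delta\sqrt n,\qquad\int_{|x|>\delta\sqrt n}g_n(x)\,\mathrm dx\le n^{d/2}\mathrm e^{-n\lambda\delta^2}\to0.$$

Dominated convergence, applied to $g_n(x)I\{|x|\le\delta\sqrt n\}$, now gives $g_n\to g$ in $L^1$. Since $\int g>0$, the normalized densities converge in $L^1$ too. □

**Proof of (7).** By (3) and (10),

$$\frac1n\nabla\ell_n(\theta_{\rm tr})=\frac1n\sum_{j\le k}\int_0^\tau u_j(t,\theta_{\rm tr})\,\mathrm dN_j(t)\to_{\rm p}0,\qquad\Sigma_n(\theta_{\rm tr})=\frac1n\int_0^\tau V(t,\theta_{\rm tr})\,\mathrm dN(t)\to_{\rm p}\Sigma.$$

Condition (ii) holds with a nonrandom $K$, because $N(\tau)\le n$ and $V$ is smooth on the compact set $[0,\tau]\times\{|\theta-\theta_{\rm tr}|\le1\}$. Every subsequence has a further subsequence along which (i) holds almost surely, and along it Lemma 2 applies almost surely. Hence a unique MLE exists with probability tending to one, it is consistent, and (7) holds. This completes the proof of Theorem 2. □

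### 6.4. Proof of Theorem 1

Here, as in DBH, we use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1), in the following form. Consider vector-valued square-integrable martingales on $[0,\tau]$ that start at zero and have jumps bounded by constants tending to zero. Suppose that their predictable variations converge in probability, at each time, to a continuous deterministic function. Then they converge weakly to the continuous Gaussian martingale with that variation.

Let $Y^*=\max\{Y,ny(\tau)/2\}$, and define

$$U_n(t)=\sqrt n\sum_{j\le k}\int_0^t\frac{\mathrm dM_j}{Y^*},\qquad H_n(t)=\frac1{\sqrt n}\sum_{j\le k}\int_0^tu_j(s,\theta_{\rm tr})\,\mathrm dM_j(s).$$

Their jumps are $\mathrm O(n^{-1/2})$. By (A), $\langle U_n\rangle(t)\to_{\rm p}\sigma^2(t)$ and $\langle H_n\rangle(t)\to_{\rm p}\int_0^tV(s,\theta_{\rm tr})y(s)\,\mathrm dA_{\rm tr}(s)$. The last identity in (3) gives $\langle U_n,H_n\rangle=0$ and $H_n(\tau)=n^{-1/2}\nabla\ell_n(\theta_{\rm tr})$. Thus $U_n$ and $H_n(\tau)$ converge jointly to independent limits $\mathrm W(\sigma^2)$ and $\mathrm N(0,\Sigma)$.

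With probability tending to one, $Y^*=Y$ on $[0,\tau]$ and $\nabla\ell_n(\widehat\theta_n)=0$. On that event,

$$U_n=\sqrt n(\widehat A_n-A_{\rm tr}),\qquad H_n(\tau)=\Big\{\int_0^1\Sigma_n\big(\theta_{\rm tr}+s(\widehat\theta_n-\theta_{\rm tr})\big)\,\mathrm ds\Big\}\sqrt n(\widehat\theta_n-\theta_{\rm tr}).$$

The matrix in braces tends to $\Sigma$ in probability by Section 6.3, and the theorem follows. □

## 7. Extension to general $p_j$

In their Section 8, DBH outline an extension to $p_j(t,\theta)\propto\exp\eta(t,\theta_j)$, where $\eta$ is smooth in its second argument and $\theta_k$ is fixed. Our proof covers this case too. Let $z_j(t,\theta)$ and $Z_j(t,\theta)$ be the gradient and Hessian of $\eta(t,\theta_j)$ with respect to $\theta$. Define $u_j$, $V$ and $\Sigma$ from these $z_j$ as before. Assume (A), that $\Sigma$ is nonsingular, and the following conditions.

(B1′), (B2′) The functions $|z_j(\cdot,\theta_{\rm tr})|^4$ and $|Z_j(\cdot,\theta_{\rm tr})|^4$ are $A_{\rm tr}$-integrable on $[0,\tau]$.

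(B3′) The third derivatives of $\ell_n$ exist and are $\mathrm O_{\rm p}(n)$, uniformly on a ball around $\theta_{\rm tr}$.

(C′) The function $\ell_n$ is concave.

We have made explicit the local uniformity in (B3′), which DBH use to bound a Taylor remainder. Under these conditions, (6) and (7) hold for the priors of Theorem 2.

The proof of (6) does not depend on the form of $p_j$. For (7), we still have $\nabla\log p_j=u_j$ and $\sum_jp_ju_j=0$, while

$$-\nabla^2\log p_j=V-Z_j+\sum_{h\le k}p_hZ_h.$$

The average of the right-hand side with weights $p_j$ is $V$. At $\theta_{\rm tr}$, these gradients and Hessians are square integrable by (B1′) and (B2′). So (10) gives condition (i) of Lemma 2 in probability. Condition (B3′) gives (ii) with a random constant $K_n=\mathrm O_{\rm p}(1)$.

Let $D_n$ be the distance in (7). For fixed $K$, apply the subsequence argument of Section 6.3 along the indices with $K_n\le K$. This gives $D_nI\{K_n\le K\}\to_{\rm p}0$. Hence, for every $\varepsilon>0$,

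$$\limsup_n\Pr\{D_n>\varepsilon\}\le\limsup_n\Pr\{K_n>K\},$$

and the right-hand side tends to zero as $K\to\infty$. If the parameter space is an open convex set $\Theta\subset\mathbb R^d$, the same proof applies with $v+h\in\Theta$ in (12) and with $g_n(x)=0$ when $\widehat\theta_n+x/\sqrt n\notin\Theta$.

**Remark 1.** The construction also gives (6), in probability, for the wider class of priors in Theorem 2 of Kim and Lee (2004). These have Lévy measure $x^{-1}w_t(x)\,\mathrm dx\,\mathrm d\Lambda(t)$. After rescaling $w_t$ and $\Lambda$, their conditions imply that $\Lambda(\tau)<\infty$ and

$$|w_t(x)-1|\le Cx^\beta/(1-x)$$

for some $C$ and some $\beta>1/2$. By their formula (5), the posterior has the additive form (4). The part $A_{\rm c}$ has the prior Lévy measure multiplied by $(1-x)^{Y(t)}$, so $\mathrm EA_{\rm c}(\tau)=\mathrm O(1/Y(\tau))$. The jump at $t_i$ has density $\tilde f_i\propto f_iw_{t_i}$, where $f_i$ is the beta$(1,Y_i)$ density.

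A beta integral gives $\int x^rf_i|w_{t_i}-1|\,\mathrm dx=\mathrm O(Y_i^{-r-\beta})$ for $r=0,1$. Hence $\int x|\tilde f_i-f_i|\,\mathrm dx=\mathrm O(Y_i^{-1-\beta})$. Generate variables with densities $\tilde f_i$ and $f_i$ by applying their quantile functions to $1-\mathrm e^{-\xi_i}$. Their mean distance is the $L^1$ distance between the distribution functions, which is at most the last integral. The second variable is the $B_i$ of Section 6.2 with $c_i=1$. Thus (8) holds with $\mathrm E\{\|R_n\|\mid\text{data}\}=\mathrm O_{\rm p}(n^{-1/2}+n^{1/2-\beta})$, and the proof of (6) is unchanged.

## 8. Concluding remarks

In the proof of Theorem 2, the data enter only through condition (A), the absence of ties and the law of large numbers (10). The outside results needed are the finite-sample form (4)–(5) of the posterior and the basic properties of Brownian motion listed in Section 6.2. No asymptotic result of DBH or of Kim and Lee is used.

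The right-hand side of (11) is a wild bootstrap version of the Nelson–Aalen process with centered exponential multipliers; see Bluhmki et al. (2019) for that method. Bound (9) therefore also measures, for a fixed sample, how close the beta process posterior is to this resampling scheme.

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Azéma, J., Yor, M., 1979. Une solution simple au problème de Skorokhod. In: Séminaire de Probabilités XIII. Lecture Notes in Math. 721. Springer, Berlin, pp. 90–115.

Bladt, M., González Cázares, J., 2025. Bayesian non-parametric survival estimation: stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.

Bluhmki, T., Dobler, D., Beyersmann, J., Pauly, M., 2019. The wild bootstrap for multivariate Nelson–Aalen estimators. Lifetime Data Anal. 25, 97–127.

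Brunel, V.-E., 2026. Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

De Blasi, P., Hjort, N.L., 2009. The Bernstein–von Mises theorem in semiparametric competing risks models. J. Statist. Plann. Inference 139, 2316–2328.

Hjort, N.L., 1990. Nonparametric Bayes estimators based on beta processes in models for life history data. Ann. Statist. 18, 1259–1294.

Hjort, N.L., Pollard, D., 1994. Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo. arXiv:1107.3806.

Kim, Y., Lee, J., 2004. A Bernstein–von Mises theorem in the nonparametric right-censoring model. Ann. Statist. 32, 1492–1512.

Lehoczky, J.P., 1977. Formulas for stopped diffusion processes with stopping times based on the maximum. Ann. Probab. 5, 601–607.

Lo, A.Y., 1987. A large sample study of the Bayesian bootstrap. Ann. Statist. 15, 360–375.

Lo, A.Y., 1993. A Bayesian bootstrap for censored data. Ann. Statist. 21, 100–123.

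Mayerhofer, E., 2019. Three essays on stopping. Risks 7, 105.

Miller, J.W., 2021. Asymptotic normality, concentration, and coverage of generalized posteriors. J. Mach. Learn. Res. 22 (168), 1–53.

Mörters, P., Peres, Y., 2010. Brownian Motion. Cambridge University Press, Cambridge.

Ray, K., van der Vaart, A., 2021. On the Bernstein–von Mises theorem for the Dirichlet process. Electron. J. Statist. 15, 2224–2246.

Skorokhod, A.V., 1965. Studies in the Theory of Random Processes. Addison-Wesley, Reading, MA.

Taylor, H.M., 1975. A stopped Brownian motion formula. Ann. Probab. 3, 234–246.
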